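# RANDOM LSC FUNCTIONS: A MULTIPARAMETER ERGODIC THEOREM WITHOUT SUMMABLE MINORANTS

Claude

*Autonomous unpublished manuscript*

A random lsc (lower semicontinuous) function on a Polish space is sampled along $d$ commuting measure preserving transformations and averaged over boxes with a corner at the origin. Almost surely, the following alternative holds at every point where its conditional expectation is defined. Either the averages tend to $-\infty$ along some asymptotically cubic boxes and some sequence approaching the point, or they epi-converge there to the conditional expectation along all growing boxes with bounded side ratios. Neither ergodicity nor integrability of local infima is assumed. The main tool is a theorem on tilings of a box by boxes whose corners lie in a prescribed set.

**1. Introduction.** When the data of an optimization or estimation problem come from a time series or a random medium, the criterion is commonly averaged over a window of observations. Consistency of the solutions then rests on the epi-convergence of these averages. Korf and Wets (2001, Theorem 8.2) established it for one measure preserving transformation under two hypotheses: the criterion has, locally, a summable minorant, and a single countable set is almost surely dense in the epigraph of the limit. This paper replaces them by a condition that is necessary and sufficient wherever the limit is defined and exceeds $-\infty$, for windows of any dimension.

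Let $X$ be a Polish space, $(\Xi,\mathcal S,P)$ a probability space, and $f:\Xi\times X\to\overline{\mathbb R}$ a random lsc function (see §3). Let $\varphi_1,\dots,\varphi_d$ be commuting measure preserving transformations of $\Xi$, not necessarily invertible, and put $\varphi^k=\varphi_1^{k_1}\cdots\varphi_d^{k_d}$. For $n\in\mathbb N^d$, let $[0,n)=\prod_i\{0,\dots,n_i-1\}$, and write $|n|$, $\underline n$, $\bar n$ for the product, minimum and maximum of the $n_i$. The averages are

$$A_n(\xi,x)=\frac1{|n|}\sum_{k\in[0,n)}f(\varphi^k\xi,x).$$

A sum with a term equal to $-\infty$ is taken to be $-\infty$, so $A_n(\xi,\cdot)$ is lsc.

A sequence $n^\nu$ with $\underline n^\nu\to\infty$ is *regular* if $\bar n^\nu/\underline n^\nu$ is bounded, and *asymptotically cubic* if this ratio tends to $1$. The averages *collapse at* $(\xi,x)$ if $A_{n^\nu}(\xi,x^\nu)\to-\infty$ for some asymptotically cubic $n^\nu$ and some $x^\nu\to x$. Here is a special case of the main result, Theorem 7.2.

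THEOREM 1.1. *Suppose that $\varphi_1,\dots,\varphi_d$ are jointly ergodic and that $f(\cdot,x)$ has a summable negative part for each $x$. Then, for almost every $\xi$ and every $x\in X$, exactly one of the following holds:*

(a) *the averages collapse at $(\xi,x)$;*

(b) *along every regular sequence, $A_{n^\nu}(\xi,\cdot)$ epi-converges at $x$ to $Ef$.*

DEFINITION 1.2. Functions $g^\nu:X\to\overline{\mathbb R}$ *epi-converge at $x$* to $g$ if $\liminf g^\nu(x^\nu)\ge g(x)$ whenever $x^\nu\to x$, and $\limsup g^\nu(x^\nu)\le g(x)$ for at least one such sequence. They *epi-converge* if this holds at every $x$.

Thus any lower bound on the averages near $x$, however crude, forces the exact limit. Corollary 7.3 gives a condition on $f$ that provides such a bound and contains the theorem of Korf and Wets.

For independent samples, epi-convergence goes back to Attouch and Wets (1990), Artstein and Wets (1995) and Hess (1996). Valadier (2000) and Choirat, Hess and Seri (2003) treated stationary nonergodic samples, for positive or suitably minorized integrands, without the countable density hypothesis. Hess and Seri (2019) and Feinberg, Kasyanov and Royset (2022) transfer scalar limit theorems to epi-convergence for general sampling schemes. They too require lower integrability, uniformly near each point. In statistics, Kiefer and Wolfowitz (1956) and Perlman (1972) relaxed the minorant condition for independent samples by passing to blocks of observations or by rescaling. The multiparameter superadditive theorem of Akcoglu and Krengel (1981) can be applied to local infima, but again only under integrability. As far as we know, Theorem 1.1 does not follow from these results.

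Its scalar relatives are Tanny's (1974) zero-infinity law for stationary sequences and Ward's theorem that an additive function of intervals is differentiable almost everywhere on the set where its lower derivate is finite (Saks 1937, Chapter IV). We borrow from Ward the idea of subdividing a box into pieces attached to points where a lower bound is known. His pieces need only contain such a point. Ours must have it as a corner, and these points may have small density.

For $d=1$, a greedy covering in the manner of Katznelson and Weiss (1982) would do. For $d\ge2$, the pieces must also fit exactly and keep a bounded shape at all scales. This is achieved in §5 by a random subdivision with stopping rules of Calderón–Zygmund type. Sections 3, 4 and 6 supply the other tools, and §7 contains the ergodic theorems.

**2. Examples.** The first two examples take $X=[0,1]$ and use the function

$$u(w,x)=x^{-1}\max\{0,1-|wx-2|\},\qquad u(w,0)=0,\qquad w\ge1.$$

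It is continuous in $x$, vanishes when $wx\le1$, and satisfies $0\le u(w,x)\le\min\{w,1/x\}$. Also $u(w,2/w)=w/2$ for $w\ge2$. Say that $w$ has *index* $q$ if $P(w>t)=t^{-q}$ for $t\ge1$.

EXAMPLE 1: HEAVY-TAILED FLUXES. Let $w_k$, $k\in\mathbb Z_+^d$, be iid of index $q\le1$, let the $\varphi_i$ be the shifts, and put $f(\xi,x)=u(w_{e_1},x)-u(w_0,x)$. Then $f(\cdot,x)$ is bounded and $Ef\equiv0$. The sum over $[0,n)$ telescopes to a sum over the layer $k_1=n_1$ minus a sum over the layer $k_1=0$.

No $A_n$ has a summable minorant near $0$. Indeed, on the event that all weights in the upper layer are at most $2$, which has positive probability and is independent of $w_0$, one has $|n|A_n(\xi,2/w_0)\le-w_0/2$ for $w_0\ge4$. Nevertheless, Corollary 7.3 gives epi-convergence whenever $q>(d-1)/d$.

Now let $d\ge2$ and $q=(d-1)/d$, and take cubes of side $\nu$. With probability bounded away from zero, some weight $w$ in the lower layer exceeds $2\nu^d$ while none in the upper layer exceeds $\nu^d$. The average at $x=2/w$ is then at most $-1$. By Fatou's lemma this happens infinitely often with positive probability, so epi-convergence at $0$ fails. Hence the exponent in Corollary 7.3 cannot be lowered.

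EXAMPLE 2: NO ZERO-ONE LAW. Let $d=2$. Let $(v_j)$ be fair random bits and $(w_j)$ variables of index $1/2$, all independent. Let $\varphi_1$ shift $v$ and $\varphi_2$ shift $w$; these maps are jointly ergodic. For $f=(v_1-v_0)(u(w_1,x)-u(w_0,x))$ one has $Ef\equiv0$ and

$$|n|A_n=(v_{n_1}-v_0)\big(u(w_{n_2},x)-u(w_0,x)\big).$$

If $v_0=0$, this is at least $-w_0$, so (b) holds everywhere. Suppose $v_0=1$. By the Borel–Cantelli lemma, $w_j/j^2\to\infty$ along a subsequence. Taking $n_2=j$, $x=2/w_j$, and $n_1\sim j$ with $v_{n_1}=0$ shows that the averages collapse at $0$. Each alternative therefore has probability $1/2$.

EXAMPLE 3: SPARSE WINDOWS. Let $d=2$ and $X=\{0\}\cup\{1/j:j\in\mathbb N\}$. Give the sites iid labels $\zeta_k$, equal to $j\ge1$ with probability $2^{-j^2}$ and to $0$ otherwise. Put $f(\xi,0)=0$ and $f(\xi,1/j)=-2^{j^2}\mathbf 1\{\zeta_0=j\}$.

Consider the squares with $2^{\nu^2-\nu}$ sites. The $\nu$th square contains a label $\ge\nu$ with probability at most $2^{1-\nu}$. For $j<\nu$, the average at $1/j$ has mean $-1$ and variance at most $2^{1-\nu}$. So, almost surely, the averages along these squares epi-converge to the constant $-1$, although $Ef(0)=0$. The scalar ergodic theorem holds along these squares, but the alternative does not.

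Thus collapse cannot be tested on an arbitrary sequence of cubes. We do not know whether it suffices to test it on all exact cubes when $d\ge2$. The restriction to regular sequences in (b) is needed already for summable scalar functions (Smythe 1973).

**3. Scalarization and conditional expectations.** Let $\mathcal V=\{V_1,V_2,\dots\}$ be the open balls with rational radii and centers in a countable dense subset of $X$. A function $f$ that is lsc in $x$ is a *random lsc function* if all $\pi_j(\xi)=\inf_{V_j}f(\xi,\cdot)$ are measurable. This is equivalent to measurability of the epigraph (Korf and Wets 2001, Theorem 3.4).

Let $\Omega=(\overline{\mathbb R}^{\mathbb N})^{\mathbb Z_+^d}$, a compact metrizable space with continuous shifts $\sigma^k$. Define

$$\omega(\xi)=\big(\pi_j(\varphi^k\xi)\big)_{k,j},\qquad \hat f(\omega,x)=\sup\{\omega_{0,j}:x\in V_j\}.$$

Then $\hat f$ is Borel and lsc in $x$, and $f(\varphi^k\xi,x)=\hat f(\sigma^k\omega(\xi),x)$.

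Let $\mathcal J$ be the $\sigma$-field of events invariant under every $\varphi_i$, and let $\mu_\xi$ be a regular conditional distribution of $\omega(\cdot)$ given $\mathcal J$.

DEFINITION 3.1. Put $E^{\mathcal J}f(\xi,x)=\int\hat f(\omega,x)\,\mu_\xi(d\omega)$. This is *defined* when the positive or the negative part of the integrand has a finite integral.

If the transformations are jointly ergodic, then almost surely $E^{\mathcal J}f(\xi,\cdot)=Ef$.

Call $f$ *locally inf-integrable* if the balls $V_j$ with $E\pi_j^-<\infty$ cover $X$. In that case, almost surely, $\int\omega_{0,j}\,d\mu_\xi=E[\pi_j|\mathcal J](\xi)>-\infty$ for all these balls. By monotone convergence, $E^{\mathcal J}f(\xi,x)$ is then defined for every $x$ and is the limit of $E[\pi_j|\mathcal J](\xi)$ along nested balls shrinking to $x$. So it is the version constructed by Korf and Wets (2001, Theorem 4.3).

**4. Probabilistic framework.** A *box* is a set $B=a+[0,n)$, and $a$ is its *anchor*. For $I\subset\{1,\dots,d\}$, its $I$-*face* is

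$$F_I(B)=\{z\in B:z_i=a_i\text{ for all }i\notin I\}.$$

The *sector* $\mathcal C_\kappa$ is the set of $n$ with $\bar n\le\kappa\underline n$. Limits in a sector are taken as $\underline n\to\infty$. Let $\mathcal J_I$ be the $\sigma$-field of events invariant under the $\varphi_i$ with $i\in I$. Thus $\mathcal J_\emptyset=\mathcal S$, and we write $\mathcal J_i$ for $\mathcal J_{\{i\}}$.

THEOREM 4.1: SCALAR ERGODIC THEOREM (see Krengel 1985, Chapter 6). *If $h$ is summable, then almost surely, in every sector, the mean of $h(\varphi^k\xi)$ over $k\in F_I([0,n))$ converges to $E[h|\mathcal J_I](\xi)$.*

For jointly ergodic transformations and $I=\{1,\dots,d\}$, truncation extends this to every $h$ whose expectation is defined.

Let $\Lambda(\omega)$ be the weak limit of the uniform distributions on $(\sigma^k\omega)_{k\in[0,\nu)^d}$, on the Borel set where this limit exists. The next statement is the usual ergodic decomposition.

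PROPOSITION 4.2. *Almost surely, $\Lambda(\omega(\xi))=\mu_\xi$, and $\mu_\xi$ is invariant and ergodic under the shifts.*

PROOF. Theorem 4.1, applied to a countable dense subset of $C(\Omega)$, gives the identity. Invariance follows because the shifts are continuous. Conditioning the identity on $\mathcal J$ gives $\mu_\xi\{\Lambda=\mu_\xi\}=1$ almost surely. Under such a $\mu_\xi$, the ergodic averages of every continuous function have a constant limit, which implies ergodicity. □

We also need a measure-theoretic form of the familiar deletion of low-degree vertices from a graph.

LEMMA 4.3. *For every event $H^0$ and every $\theta\in(0,1)$, there is an event $H\subset H^0$ such that $P(H^0\setminus H)\le d\theta$ and, for every $i$, $P(H|\mathcal J_i)\ge\theta$ almost surely on $H$.*

PROOF. Let $i(k)$ run cyclically through $1,\dots,d$, and put

$$T_k=\{0<P(H^k|\mathcal J_{i(k)})<\theta\},\qquad H^{k+1}=H^k\setminus T_k,\qquad H=\bigcap_kH^k.$$

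Step $k$ removes probability at most $\theta P(T_k)$. For $l>k$, $P(H^l|\mathcal J_{i(k)})$ vanishes on $T_k$. Hence the sets $T_k$ belonging to one direction are almost surely disjoint, and the total loss is at most $d\theta$.

Almost surely, $P(H^{k+1}|\mathcal J_{i(k)})$ lies in $\{0\}\cup[\theta,1]$. Passing to the limit, so does each $P(H|\mathcal J_i)$. Finally, $P(H|\mathcal J_i)>0$ almost surely on $H$. □

**5. A tiling theorem.** This section is deterministic. Call a box *stout* if its vector of side lengths lies in $\mathcal C_3$. Fix $\rho\in(0,1)$, an integer $L\ge1$ and a set $H\subset\mathbb Z_+^d$. A point $z\in H$ is *deficient* if, for some $i$ and some integer $t\ge L$, fewer than $\rho t$ integers $p\in[t/3,2t/3]$ satisfy $z+pe_i\in H$.

THEOREM 5.1. *There is a constant $C$, depending only on $d$ and $\rho$, with the following property. Let $B_0=[0,n)$ be stout, with $\underline n\ge3L$ and $0\in H$. Let $N$ be the set of deficient points in $B_0$, and suppose that*

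$$\delta:=\sum_{I\subset\{1,\dots,d\}}\frac{|N\cap F_I(B_0)|}{|F_I(B_0)|}<\frac1C.$$

*Then, for every $M\subset B_0$, the box $B_0$ can be partitioned into stout boxes, with anchors in $H$ and all sides at least $L$, such that the tiles having a side $\ge3L$ or an anchor in $M$ have total cardinality at most*

$$C\Big(\delta+\frac{|M|}{|B_0|}+\frac L{\underline n}\Big)|B_0|.$$

PROOF. The constants $C_1,C_2,C_3$ below depend only on $d$ and $\rho$.

*Step 1: Crowded cubes.* Put $\tau=\rho4^{-d}$. Let $\mathbb Z^I$ be the lattice spanned by the $e_i$, $i\in I$. An $I$-*cube* of side $r$ is a set $z+[0,r)^I\subset z+\mathbb Z^I$, and its *triple* is $z+[-r,2r)^I$.

Define finite sets $U_I\subset\mathbb Z^d$ by induction on $|I|$, starting with $U_\emptyset=N$. For $I\ne\emptyset$, put $D_I=\bigcup_{J\subsetneq I}U_J$, and call an $I$-cube $Q$ *crowded* if $|Q\cap D_I|>\tau|Q|$. Let $U_I$ be the union of the triples of the crowded $I$-cubes. Let $R_I(z)$ be the largest side of a crowded $I$-cube containing $z$, or $0$ if there is none.

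Let $\emptyset\ne I\subset J$. Select disjoint crowded $I$-cubes in $\mathbb Z^J$ greedily, in order of decreasing side. The triple of any crowded $I$-cube in $\mathbb Z^J$ lies in the fivefold enlargement of a selected one. Hence $|U_I\cap\mathbb Z^J|\le5^d\tau^{-1}|D_I\cap\mathbb Z^J|$. Since $N\cap\mathbb Z^J=N\cap F_J(B_0)$, induction on $|I|$ gives

$$|U_I\cap F_J(B_0)|\le C_1\delta\,|F_J(B_0)|\qquad\text{for all }I\subset J.\tag{5.1}$$

Take $C\ge C_1$. Then $F_I(B_0)\not\subset U_I$ for every $I$, and in particular $0\notin N$.

Let $I\neq\emptyset$, and let $F$ be a translate of an $I$-face with sides at most $t$. If $F$ meets a crowded $I$-cube of side at least $t$, it lies in the triple of that cube. Therefore

$$F\not\subset U_I\quad\Longrightarrow\quad R_I(z)<t\ \text{ for all }z\in F.\tag{5.2}$$

*Step 2: A random subdivision.* Start from $B_0$. Suppose a stout box $B$ has been produced, with anchor $a\in H\setminus N$, all sides at least $L$, and longest side $t$.

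If $t<3L$, declare $B$ a *small* tile. If $t\ge3L$ and $a+[0,t)^I$ is crowded for some $I\ne\emptyset$, declare it a *blocked* tile. Otherwise, let $i$ be the first direction in which the side of $B$ is $t$. Call an integer $p\in[t/3,2t/3]$ *allowed* if

$$a+pe_i\in H\qquad\text{and}\qquad F_I(B)+pe_i\not\subset U_I\ \text{ for all }I\not\ni i.$$

Fix $I\not\ni i$. The sets $F_I(B)+pe_i$ are disjoint, have at least $(t/3)^{|I|}$ points each, and lie in the uncrowded cube $a+[0,t)^{I\cup\{i\}}$. As $U_I\subset D_{I\cup\{i\}}$, at most $3^{|I|}\tau t$ of them lie in $U_I$. Summing over $I$ excludes at most $4^{d-1}\tau t=\rho t/4$ values of $p$. Since $a$ is not deficient, at least $\rho t/2$ values are allowed.

Choose an allowed $p$ uniformly at random, using fresh randomness, and cut $B$ into its parts $z_i<a_i+p$ and $z_i\ge a_i+p$. Call $t$ the *scale* of this cut. Both parts have all sides in $[t/3,t]$, so they are stout with sides at least $L$. Their anchors lie in $H\setminus N$, by the condition for $I=\emptyset$. The procedure terminates in a partition of $B_0$.

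*Step 3: Hitting probabilities.* Fix $z\in B_0$ and follow the nested boxes that contain it. Their longest sides do not increase. Say that $z$ is *hit in direction $i$* when one of these boxes is cut with $a_i+p=z_i$. From then on, the anchor has $i$th coordinate $z_i$. If $z_i\ne0$, this is the only way in which the anchor can acquire that coordinate.

Given the past, a cut of scale $t$ hits $z$ with probability at most $2/(\rho t)$. The scales of successive cuts in direction $i$ decrease by a factor of at least $3/2$. So, from any stage on, the conditional probability of a hit in direction $i$ at a scale $\ge r$ is at most $6/(\rho r)$. Hits in different directions occur at different steps. Conditioning on the first of them and using induction on $|K|$, we obtain

$$\Pr\{z\text{ is hit at a scale}\ge r\text{ in every direction }i\in K\}\le|K|!\Big(\frac6{\rho r}\Big)^{|K|}\le C_2r^{-|K|}.\tag{5.3}$$

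*Step 4: Blocked tiles.* Let $B$ be a blocked tile with longest side $t$, and choose $I\ne\emptyset$ such that $a+[0,t)^I$ is crowded. Every $z\in F_I(B)$ lies in $U_I$ and has $R_I(z)\ge t$. Thus

$$|B|\le\sum_{z\in F_I(B)}R_I(z)^{d-|I|}.\tag{5.4}$$

For such a $z$, put $K=K(z,I)=\{i\notin I:z_i\ne0\}$. Then $z$ has been hit in every direction of $K$. We claim that $R_I(z)<\bar n$ and that all these hits occurred at scales exceeding $R_I(z)$.

If $K=\emptyset$, then $z\in F_I(B_0)$, and (5.2) applies. Otherwise, consider the last of these hits. It occurs when some box $B'$ is cut in a direction $i\in K$, at a position $p$ and a scale $t'$. At that moment $z\in F_I(B')+pe_i$. Because $p$ is allowed, (5.2) gives $R_I(z)<t'\le\bar n$. The earlier hits have scales at least $t'$, which proves the claim.

Each $z$ belongs to only one tile. By (5.3) and (5.4), the expected total cardinality of the blocked tiles is therefore at most

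$$C_2\sum_{I\ne\emptyset}\ \sum_{\substack{z\in U_I\cap B_0\\1\le R_I(z)<\bar n}}R_I(z)^{d-|I|-|K(z,I)|}.$$

Group the terms according to $J=I\cup K(z,I)$. Then $z\in F_J(B_0)$, and the term is at most $\bar n^{d-|J|}\le3^d|B_0|/|F_J(B_0)|$. By (5.1), the whole expression is at most $C_3\delta|B_0|$.

*Step 5: Small tiles anchored in $M$.* If $z$ anchors a tile, it has been hit in every direction of $J(z)=\{i:z_i\ne0\}$, and every cut has scale at least $3L$. By (5.3), the expected total cardinality of the small tiles anchored in $M$ is at most

$$C_2\sum_{z\in M}(3L)^{d-|J(z)|}\le C_2|M|+C_2\sum_{|J|<d}(3L)^{d-|J|}|F_J(B_0)|\le C_2|M|+2^dC_2\frac{3L}{\underline n}|B_0|.$$

Add this to the bound of Step 4, and choose a realization for which the total does not exceed its expectation. □

**6. Epi-convergence.** In this section $\mathcal S$ is complete. A *superadditive family* consists of jointly measurable functions $S_n:\Xi\times X\to\overline{\mathbb R}$, $n\in\mathbb N^d$, lsc in $x$, such that

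$$S_n(\xi,\cdot)\ge\sum_jS_{n^j}(\varphi^{a^j}\xi,\cdot)$$

whenever the boxes $a^j+[0,n^j)$ partition $[0,n)$. The sums $S_n=|n|A_n$ are an example.

For $V\in\mathcal V$, put $Z_V(\xi,n)=\inf_VS_n(\xi,\cdot)$. These infima satisfy the same inequality. They are measurable by the projection theorem: for a complete $\mathcal S$, the projection on $\Xi$ of a jointly measurable subset of $\Xi\times X$ is measurable (Castaing and Valadier 1977, Theorem III.23). Define

$$\ell_V^\kappa(\xi)=\liminf_{n\in\mathcal C_\kappa}\frac{Z_V(\xi,n)}{|n|}.$$

LEMMA 6.1. *Almost surely, for each $V\in\mathcal V$, the value $\ell_V^\kappa(\xi)$ is the same for all $\kappa>1$.*

PROOF. Fix $V$, rationals $\kappa>\kappa'>1$ and $b$, and an integer $m$. Let $H$ be the event that $Z_V(\xi,n)\ge b|n|$ for all $n\in\mathcal C_{\kappa'}$ with $\underline n\ge m$. By countability and monotonicity in $\kappa$, it suffices to show that $\ell_V^\kappa\ge b$ almost surely on $H$.

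Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le\kappa'$, and an integer $K\ge2/\eta$. For $0\le i\le d$ and $r\in\mathbb N$, let $H(i,r)$ be the event that $Z_V(\xi,n)\ge b|n|$ whenever there is a real $s\ge r$ with

$$Ks\le n_j\le\kappa Ks\quad(j\le i),\qquad(1-\eta)s\le n_j\le(1+\eta)s\quad(j>i).$$

Then $H\subset H(0,r)$ for large $r$. We show that almost every $\xi\in H(i-1,r)$ belongs to some $H(i,r')$.

By Birkhoff's theorem, the times $p$ with $\varphi_i^p\xi\in H(i-1,r)$ have a positive density. So, for large $s$, every subinterval of $[0,\kappa Ks]$ of length $\eta s/2$ contains such a time. Let $n$ satisfy the conditions defining $H(i,\cdot)$ with this $s$. Divide $[0,n_i]$ into $\lceil n_i/s\rceil$ equal parts, whose length lies in $[(1-1/K)s,s]$. Move each interior division point by at most $\eta s/4$ to one of these times. The new lengths lie in $[(1-\eta)s,(1+\eta)s]$.

Cut $[0,n)$ in direction $i$ at these points. Each piece has an anchor $a$ with $\varphi^a\xi\in H(i-1,r)$, and a shape to which that event applies. Superadditivity gives $Z_V(\xi,n)\ge b|n|$, as required.

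After $d$ steps, almost every $\xi\in H$ lies in some $H(d,r)$. Taking $s=\underline n/K$ yields $\ell_V^\kappa(\xi)\ge b$. □

With $V$ ranging over $\mathcal V$, put

$$\underline\ell(\xi,x)=\sup_{V\ni x}\ell_V^3(\xi),\qquad\overline\ell(\xi,x)=\sup_{V\ni x}\ \sup_{\kappa\in\mathbb N}\ \limsup_{n\in\mathcal C_\kappa}\frac{Z_V(\xi,n)}{|n|}.$$

PROPOSITION 6.2. *Let $S_n=|n|A_n$, and let $\xi$ satisfy the conclusion of Lemma 6.1. If $\underline\ell(\xi,x)=-\infty$, the averages collapse at $(\xi,x)$. If $\overline\ell(\xi,x)\le g(x)\le\underline\ell(\xi,x)$, they epi-converge at $x$ to $g$ along every regular sequence.*

PROOF. In the first case, take $V\ni x$ of diameter less than $1/\nu$. Since $\ell_V^{1+1/\nu}(\xi)=-\infty$, there are $x^\nu\in V$ and $n^\nu\in\mathcal C_{1+1/\nu}$ with $\underline n^\nu\ge\nu$ and $A_{n^\nu}(\xi,x^\nu)<-\nu$.

In the second case, a regular sequence stays in one sector. Its lower and upper epi-limits,

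$$\sup_{V\ni x}\liminf_\nu\inf_VA_{n^\nu}(\xi,\cdot)\qquad\text{and}\qquad\sup_{V\ni x}\limsup_\nu\inf_VA_{n^\nu}(\xi,\cdot),$$

therefore lie between $\underline\ell(\xi,x)$ and $\overline\ell(\xi,x)$. Both equal $g(x)$, which in a metric space is equivalent to Definition 1.2. □

**7. Ergodic theorems.** The following lemma carries the argument. It uses only superadditivity and convergence at individual points.

LEMMA 7.1. *Let $\mathcal S$ be complete, the transformations jointly ergodic, and $(S_n)$ a superadditive family. Let $X_0$ be the set of $x$ for which $S_n(\cdot,x)/|n|$ converges almost surely, in every sector, to a constant $\gamma(x)\in\overline{\mathbb R}$. Then, for almost every $\xi$ and all $x\in X_0$,*

$$\overline\ell(\xi,x)\le\gamma(x),\qquad\text{and}\qquad\underline\ell(\xi,x)=-\infty\ \text{ or }\ \underline\ell(\xi,x)\ge\gamma(x).$$

PROOF. For each $V\in\mathcal V$ and rational $\alpha$, select a point of $V\cap X_0$ with $\gamma<\alpha$, if there is one. Convergence at these countably many points gives the first inequality.

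For the second assertion we first specify a null set. For $V\in\mathcal V$ and $m\in\mathbb N$, let

$$H_{V,m}=\{\xi:Z_V(\xi,n)\ge-m|n|\text{ for all }n\in\mathcal C_3\text{ with }\underline n\ge m\}.$$

For rational $\rho\in(0,1/4)$, let $H=H_{V,m,\rho}$ be the subset given by Lemma 4.3 with $\theta=4\rho$. Almost every point of $H_{V,m}$ belongs to one of these subsets.

For each such $H$, let $N_L$ be the set of $\xi\in H$ such that, for some $i$ and some integer $t\ge L$, fewer than $\rho t$ integers $p\in[t/3,2t/3]$ satisfy $\varphi_i^p\xi\in H$. By Birkhoff's theorem, the number of these integers divided by $t$ tends to $P(H|\mathcal J_i)/3$, which is at least $4\rho/3$ almost surely on $H$. Hence $N_L$ decreases to a null set, and

$$\delta_L(\xi):=\sum_IP(N_L|\mathcal J_I)(\xi)\longrightarrow0\quad\text{a.s. as }L\to\infty.\tag{7.1}$$

For $W\in\mathcal V$, $L\in\mathbb N$ and rational $\alpha$, let

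$$M_{W,L,\alpha}=\{\xi:Z_W(\xi,n)<\alpha|n|\text{ for some }n\text{ with }L\le\underline n\le\bar n<3L\}.$$

Only countably many events have been introduced. Fix $\xi$ outside a null set so that the following hold:

- whenever $\xi\in H_{V,m}$, it lies in some $H_{V,m,\rho}$;
- (7.1) holds for every $H$;
- Theorem 4.1 holds for the indicators of all the sets $N_L$ and $M_{W,L,\alpha}$ and for all $I$.

Now let $x\in X_0$ satisfy $\underline\ell(\xi,x)>-\infty$. Then $\xi\in H=H_{V,m,\rho}$ for some $V\ni x$, $m$ and $\rho$. Let $C$ be the constant of Theorem 5.1 for this $\rho$. Fix a rational $\alpha<\gamma(x)$ and $0<\varepsilon<1/C$; if $\gamma(x)=-\infty$ there is nothing to prove.

Choose $L\ge m$ so large that $\delta_L(\xi)<\varepsilon$ and

$$P\{S_n(\cdot,x)>\alpha|n|\text{ for all }n\text{ with }L\le\underline n\le\bar n<3L\}>1-\varepsilon.$$

Finitely many $n$ occur here, and by lower semicontinuity $Z_W(\cdot,n)$ increases to $S_n(\cdot,x)$ as $W$ shrinks to $x$. So some $W\in\mathcal V$ with $x\in W\subset V$ has $P(M_{W,L,\alpha})<\varepsilon$. This choice involves only probabilities, so it creates no exceptional set depending on $x$.

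For $n\in\mathcal C_3$, apply Theorem 5.1 to $B_0=[0,n)$ and to the lattice sets

$$\{z\in\mathbb Z_+^d:\varphi^z\xi\in H\}\qquad\text{and}\qquad\{z\in B_0:\varphi^z\xi\in M_{W,L,\alpha}\}.$$

The deficient points are exactly those with $\varphi^z\xi\in N_L$. As $\underline n\to\infty$, the quantity $\delta$ tends to $\delta_L(\xi)<\varepsilon$, and the proportion of $B_0$ occupied by the second set tends to $P(M_{W,L,\alpha})<\varepsilon$. For large $n$ the theorem therefore applies, and its exceptional tiles occupy a proportion at most $2C\varepsilon$ of $B_0$.

On each nonexceptional tile, $Z_W$ is at least $\alpha$ times the cardinality. On each exceptional tile, $Z_W\ge Z_V$ is at least $-m$ times the cardinality, since the tile is stout, has sides at least $m$, and has an anchor $a$ with $\varphi^a\xi\in H$. By superadditivity,

$$\underline\ell(\xi,x)\ge\ell_W^3(\xi)\ge\alpha-2C\varepsilon(|\alpha|+m).$$

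Let $\varepsilon\downarrow0$, and then $\alpha\uparrow\gamma(x)$. □

Ergodicity is now removed by decomposition, an approach also advocated by Valadier.

THEOREM 7.2. *Let $X$ be a Polish space, $\varphi_1,\dots,\varphi_d$ commuting measure preserving transformations of a probability space $(\Xi,\mathcal S,P)$, and $f$ a random lsc function. For almost every $\xi$, and every $x$ at which $E^{\mathcal J}f(\xi,x)$ is defined, one of the following holds:*

(a) *the averages collapse at $(\xi,x)$;*

(b) *along every regular sequence, $A_{n^\nu}(\xi,\cdot)$ epi-converges at $x$ to $E^{\mathcal J}f(\xi,\cdot)$.*

*The two are mutually exclusive unless $E^{\mathcal J}f(\xi,x)=-\infty$.*

*In particular, suppose that almost surely $E^{\mathcal J}f(\xi,\cdot)$ is everywhere defined and greater than $-\infty$. Then the averages almost surely epi-converge to it along all regular sequences if and only if, almost surely, they collapse at no point of $X$.*

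PROOF. Work on $\Omega$, with the sums of $\hat f$ along the shifts. Where it is defined, put

$$\gamma(\omega,x)=\int\hat f(\omega',x)\,\Lambda(\omega)(d\omega').$$

Let $\Omega^*$ be the set of $\omega$ such that $\Lambda(\omega)$ exists, the conclusion of Lemma 6.1 holds, and the two assertions of Lemma 7.1 hold with $\gamma(\omega,x)$ at every $x$ where this is defined.

The set $\Omega^*$ is universally measurable. To see this, complete the Borel field of $\Omega$ with respect to any probability measure. The functions $Z_V(\cdot,n)$ are then measurable, so $\underline\ell$ and $\overline\ell$ are jointly measurable in $(\omega,x)$. The function $\gamma$ and its domain are Borel. The pairs $(\omega,x)$ violating either assertion thus form a jointly measurable set, whose projection is measurable. The condition of Lemma 6.1 need only be checked for rational $\kappa$.

Let $\mu$ be an ergodic shift-invariant measure on $\Omega$. Then $\Lambda=\mu$ holds $\mu$-almost surely. By Theorem 4.1 and the remark after it, $X_0$ contains every $x$ at which $\int\hat f(\cdot,x)\,d\mu$ is defined, and this integral is the limit. Lemmas 6.1 and 7.1 give $\mu(\Omega^*)=1$.

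Choose a Borel subset $T$ of $\Omega\setminus\Omega^*$ that has the same measure as $\Omega\setminus\Omega^*$ under the law of $\omega(\cdot)$. By Proposition 4.2, this measure is $\int\mu_\xi(T)\,P(d\xi)=0$. So, almost surely, $\omega(\xi)\in\Omega^*$ and $\gamma(\omega(\xi),\cdot)=E^{\mathcal J}f(\xi,\cdot)$. Proposition 6.2 now yields (a) or (b).

Finally, an asymptotically cubic sequence is regular, so (a) and (b) together force $E^{\mathcal J}f(\xi,x)=-\infty$. □

Theorem 1.1 is a special case. We close with a condition on $f$ that excludes collapse.

COROLLARY 7.3. *In the setting of Theorem 7.2, suppose that each point of $X$ has a neighborhood $V$ on which, almost surely,*

$$f(\xi,y)\ge-\beta(\xi)+\sum_{i=1}^d\big[u_i(\varphi_i\xi,y)-u_i(\xi,y)\big]\qquad\text{for all }y\in V.$$

*Here $\beta\ge0$ is summable, $0\le u_i(\xi,y)\le h(\xi)$ for a finite measurable function $h$, and $Eh^{(d-1)/d}<\infty$ if $d\ge2$. No regularity of the $u_i$ is required. Then, almost surely, (b) holds at every $x$ where $E^{\mathcal J}f(\xi,x)$ is defined.*

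PROOF. Countably many such neighborhoods cover $X$. On each of them, telescoping gives

$$|n|A_n(\xi,y)\ge-\sum_{k\in[0,n)}\beta(\varphi^k\xi)-\sum_{|I|=d-1}\ \sum_{k\in F_I([0,n))}h(\varphi^k\xi).$$

In any sector, the first sum is almost surely $O(|n|)$. If $d=1$, the double sum is $h(\xi)$. If $d\ge2$, put $q=(d-1)/d$. By Theorem 4.1, each inner sum is at most

$$\Big(\sum_kh^q(\varphi^k\xi)\Big)^{1/q}=O\big(\bar n^{(d-1)/q}\big)=O(|n|).$$

Almost surely there is therefore no collapse, and Theorem 7.2 applies. □

Taking $u_i=0$ gives local inf-integrability, under which $E^{\mathcal J}f(\xi,\cdot)$ is almost surely defined everywhere (§3). For $d=1$, replacing $\xi$ by $\varphi_1\xi$ then recovers Theorem 8.2 of Korf and Wets (2001), without its countable density hypothesis. Example 1 shows that the extension is strict in every dimension.
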